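\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\def\Re{\mathbb{R}}
\def\I{\mathbf{I}} \def\A{\mathbf{A}} \def\L{\mathbf{L}}
\def\D{\mathbf{D}} \def\X{\mathbf{X}} \def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}} \def\R{\mathbf{R}} \def\M{\mathbf{M}}
\def\d{\mathbf{d}} \def\x{\mathbf{x}} \def\w{\mathbf{w}} \def\y{\mathbf{y}}
\def\pol{\Omega_\theta^\circ}

\title{A Short Proof of Global Optimality Guarantees for\\ Wave-Informed Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wave-informed matrix factorization represents a measured field by a few components that nearly obey the wave equation. The model is non-convex, and its global optimality guarantees rest on a theorem of Tetali, Harley and Haeffele, which reduces the associated polar problem to a line search with an explicit Lipschitz constant. Here we derive that theorem from one application of Pythagoras' theorem: the line search objective is the upper envelope of shifted, widened and scaled copies of a single scalar curve. The reduction, the search interval and the Lipschitz constant can all be read from this formula, with no diagonalization of the Laplacian and no matrix perturbation bound. The formula also sharpens the constant and shows that a fixed grid of $r$ points solves the line search with relative error $\mathcal{O}(1/r^2)$. We include a direct proof of the resulting polynomial-time guarantee.
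\end{abstract}

Matrix factorization is a standard way to extract modes from measurements taken over space and time. When the measurements come from a vibrating or propagating medium, the modes are easier to interpret if they respect the governing physics. Tetali, Harley and Haeffele \cite{THH21} encourage this by penalizing each spatial factor for its residual in a discrete Helmholtz equation, whose wavenumber is learned along with the factor.

Models of this kind are non-convex. However, work on structured factorization \cite{Bach13,HV20} shows that a candidate solution can be either certified or improved by solving an auxiliary problem, called the polar problem. For many regularizers that problem is itself intractable. The main theorem of \cite{THH21} shows that for the wave-informed regularizer it amounts to maximizing a Lipschitz function on an interval.

\myparagraph{Paper Contributions and Related Work}
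We give a short, self-contained proof of the whole of \cite[Theorem 1]{THH21}, including both branches of its Lipschitz bound. The original proof eliminates the two factors in turn, diagonalizes the Laplacian, and confines the wavenumber to an interval. A second argument then bounds the variation of a matrix inverse square root, using an auxiliary lemma on its eigenvalues. We replace both arguments with one exact scalar formula, equation \eqref{eq:envelope}. The journal version \cite{THH24} states the same reduction with the same constant; our comparisons refer to the proof printed in \cite{THH21}.

Several ingredients come from earlier work. The paper \cite{THH21} already identifies the best squared wavenumber as a Rayleigh quotient, uses the change of variables $\d\mapsto\A^{1/2}\d$, takes maxima of Lipschitz functions, and computes the largest slope of the Butterworth curve $g$ below. The Pythagorean identity we use is the classical minimal residual property of the Rayleigh quotient \cite{Parlett}. Exchanging an optimization over vectors with one over shifts is also familiar from variance uncertainty relations \cite{DSW15,CIL26}. Our contribution is to keep the remainder term in that identity, which turns out to describe the entire line search. The algorithm in Section \ref{sec:opt} is that of \cite{THH21,HV20} with a tolerance added, and its analysis is a standard conditional gradient argument \cite{Bach13,YZS17}. None of our proofs depends on a result from these papers.

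\section{The Wave-Informed Factorization Model}

In this section we recall the model of \cite{THH21}. We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix.

\myparagraph{Problem Formulation}
Let $\Y\in\Re^{n\times m}$ hold $n$ spatial and $m$ temporal samples, and let $\L\in\Re^{n\times n}$ be a discrete second derivative with unit spacing. As in \cite{THH21}, all that is needed is that $\L$ is symmetric and
\begin{equation}\label{eq:L}
0\le-\d^\top\L\d\le4\|\d\|^2\qquad\text{for all }\d\in\Re^n.
\end{equation}
Fix $\lambda,\gamma>0$.\footnote{Theorem \ref{thm:polar} and its proof also cover $\gamma=0$, where $g\equiv1$ and no slope computation is needed.} With $t$ standing for a squared wavenumber, define
\begin{equation}\label{eq:A}
\A(t)=\I+\gamma(\L+t\I)^2,\qquad
q(\d)=\min_{k\in\Re}\d^\top\A(k^2)\d=\|\d\|^2+\gamma\min_{k\in\Re}\|\L\d+k^2\d\|^2 .
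\end{equation}
The matrix $\A(t)$ is positive definite. It is the matrix that \cite{THH21} writes as $\Gamma(\I+\gamma(t\I+\Lambda)^2)\Gamma^\top$, where $\L=\Gamma\Lambda\Gamma^\top$. A component $\d\x^\top$ is charged $\theta(\d,\x)=\tfrac12(q(\d)+\|\x\|^2)$. Once the wavenumbers are minimized out, the objective of \cite{THH21} is
\begin{equation}\label{eq:obj}
F(\D,\X)=\tfrac12\|\Y-\D\X^\top\|_F^2+\lambda\Theta(\D,\X),\qquad
\Theta(\D,\X)=\sum_{i=1}^N\theta(\D_i,\X_i),
\end{equation}
where $\D_i$ and $\X_i$ are the columns of $\D\in\Re^{n\times N}$ and $\X\in\Re^{m\times N}$. We write $F^*$ for the infimum of $F$ over $N$, $\D$ and $\X$.

\section{Model Optimization through a Scalar Envelope}\label{sec:opt}

For $\Z\in\Re^{n\times m}$, the polar problem and the line search objective are
\begin{equation}\label{eq:polar}
\pol(\Z)=\sup\{\d^\top\Z\x:\theta(\d,\x)\le1\},\qquad f(t)=\|\A(t)^{-1/2}\Z\|_2 .
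\end{equation}
The following is \cite[Theorem 1]{THH21}, strengthened by the middle term of \eqref{eq:lip}. Proofs are collected in Section \ref{sec:proofs}.

\begin{theorem}\label{thm:polar}
For every $\Z$,
\begin{equation}\label{eq:equiv}
\pol(\Z)=\max\big\{\d^\top\Z\x:\ \d^\top\A(k^2)\d\le1,\ \|\x\|\le1,\ 0\le k\le2\big\}=\max_{t\in[0,4]}f(t).
\end{equation}
Let $t^*$ be any maximizer of $f$ on $[0,4]$, and let $(\bar\d,\bar\x)$ be any leading pair of unit left and right singular vectors of $\A(t^*)^{-1/2}\Z$. Then the first maximum is attained at
\[
\d^*=\A(t^*)^{-1/2}\bar\d,\qquad\x^*=\bar\x,\qquad k^*=\sqrt{t^*}.
\]
Moreover, $f$ is Lipschitz on $[0,4]$, with constant
\begin{equation}\label{eq:lip}
\operatorname{Lip}(f)\le C_\gamma\,\pol(\Z)\le C_\gamma\|\Z\|_2,\qquad
C_\gamma=\begin{cases}\frac{2}{3\sqrt3}\sqrt\gamma,&\gamma\ge\frac1{32},\\[2pt]
4\gamma(1+16\gamma)^{-3/2},&\gamma<\frac1{32},\end{cases}
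\end{equation}
and $C_\gamma\le\frac{2}{3\sqrt3}\sqrt\gamma$ in both cases.
\end{theorem}

The reason for the theorem is the formula
\begin{equation}\label{eq:envelope}
\boxed{\,f(t)=\sup_{q(\d)=1}\ \|\Z^\top\d\|\;g\big(\|\d\|(t-\mu_\d)\big)\,}
\qquad g(s)=\frac1{\sqrt{1+\gamma s^2}},\quad\mu_\d=-\frac{\d^\top\L\d}{\|\d\|^2}.
\end{equation}
Each $\d$ contributes a copy of $g$ that is centered in $[0,4]$ and is at least as wide as $g$. The supremum of the heights of these copies is $\pol(\Z)$. Hence their envelope reaches $\pol(\Z)$ in $[0,4]$, and its slope is at most $\pol(\Z)$ times the largest slope of $g$.

In \cite{THH21} the Lipschitz bound is combined with the randomized method of \cite{MV17}, which gives error $\mathcal{O}(\sqrt\gamma\,\|\Z\|_2\ln(1/\delta)/r)$ with probability $1-\delta$ after $r$ evaluations of $f$. Because $g$ is flat at its peak, \eqref{eq:envelope} gives a faster rate with a fixed grid.

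\begin{corollary}\label{cor:grid}
Let $t_j=(4j-2)/r$ for $j=1,\dots,r$. Then
\[
\max_jf(t_j)\le\pol(\Z)\le\sqrt{1+4\gamma/r^2}\ \max_jf(t_j).
\]
\end{corollary}

Algorithm \ref{alg:meta} uses this grid to minimize \eqref{eq:obj}. Writing $\R=\Y-\D\X^\top$, we require of its descent step only the condition
\begin{equation}\label{eq:balance}
\langle\R,\D\X^\top\rangle=\lambda\Theta(\D,\X).
\end{equation}
This holds at every stationary point of $F$, and it can also be enforced by a closed-form rescaling (Section \ref{sec:details}).

\begin{corollary}\label{cor:poly}
Started at objective value $F_0$, Algorithm \ref{alg:meta} appends at most $2F_0/(\lambda\epsilon)^2$ columns and returns a factorization with $F(\D,\X)\le(1+\epsilon)^2F^*$. Started at zero, with the descent step of Section \ref{sec:details}, it runs in time polynomial in $n$, $m$, $\gamma$, $\|\Y\|_F/\lambda$ and $1/\epsilon$.
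\end{corollary}

This is a quantitative form of \cite[Corollary 2]{THH21}. The line search there is also approximate, so we read ``optimal'' as optimal to any prescribed accuracy. As there, a singular value decomposition counts as a polynomial-time operation.

\begin{algorithm}
\caption{\textbf{Meta-algorithm of \cite{THH21} with a fixed grid}}\label{alg:meta}
\begin{algorithmic}[1]
\State Input $(\D,\X)$ and $\epsilon>0$, and set $r=\lceil\sqrt{2\gamma/\epsilon}\,\rceil$
\Loop
\State Keeping $N$ fixed and not increasing $F$, move to a point satisfying \eqref{eq:balance}\label{step:descent}
\State For $\Z=\R/\lambda$, choose $t\in\{t_1,\dots,t_r\}$ maximizing $f$, and set $v=f(t)$
\State \textbf{if} $v\le1+\epsilon$ \textbf{then return} $(\D,\X)$
\State Take a leading singular pair $(\bar\d,\bar\x)$ of $\A(t)^{-1/2}\Z$, and set $\d=\A(t)^{-1/2}\bar\d$, $\x=\bar\x$
\State $(\D,\X)\leftarrow([\D,\ \tau\d],[\X,\ \tau\x])$, where $\tau=\sqrt{\lambda(v-1)}/\|\d\|$
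\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Results \& Discussions}

In this section we test the bounds on explicit examples and compare the two proofs. The proofs in Section \ref{sec:proofs} do not rely on this material.

\myparagraph{A Single Mode}
Suppose $\L\w=0$ for a unit vector $\w$, as happens with Neumann or periodic boundaries. Let $\Z=\w\y^\top$ with $\|\y\|=1$. Then $f=g$ and $\pol(\Z)=\|\Z\|_2=1$. Both inequalities in \eqref{eq:lip} and the upper bound in Corollary \ref{cor:grid} are then equalities. In particular, the bound on the slope of $g$, which is the only calculus in our proof, is itself a special case of the theorem.

\myparagraph{Many Modes}
Suppose $-\L$ has distinct eigenvalues $\nu_1,\dots,\nu_n$ with orthonormal eigenvectors $\w_i$, and let $\Z=n^{-1/2}\sum_i\w_i\y^\top$. Then $\|\Z\|_2=1$ and $f(t)^2=\frac1n\sum_ig(t-\nu_i)^2$, so $\pol(\Z)\to n^{-1/2}$ as $\gamma\to\infty$. The middle term of \eqref{eq:lip} can therefore improve on the original bound by a factor approaching $\sqrt n$.

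\myparagraph{The Matrix Perturbation Step}
The proof in \cite{THH21} bounds $\|\A(t)^{-1/2}-\A(t')^{-1/2}\|_2$ using the Lipschitz constant of the scalar function $\|\A(t)^{-1/2}\|_2$. This step needs a correction. For example, let $-\L$ have eigenvalues $1$ and $3$, and let $\gamma=1/18$. The scalar function has Lipschitz constant $|g'(1)|$ on $[0,4]$, whereas the derivative of the matrix at $t=0$ has norm $|g'(3)|>|g'(1)|$. The step is easily repaired by estimating each eigenvalue separately, and the stated bound is unaffected. Our argument has no such step, because it never compares matrices at two values of $t$.

\myparagraph{Conclusions}
For a fixed spatial factor, the wave penalty is a parabola in the squared wavenumber, with its vertex at a Rayleigh quotient. This observation gives the polar theorem of \cite{THH21} in full, with a sharper constant and a deterministic line search.

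\section{Supplementary Material}

Condition \eqref{eq:L} can be checked directly for the usual Laplacians. The Dirichlet matrix has $-2$ on the diagonal and $1$ beside it. With $d_0=d_{n+1}=0$, it satisfies
\[
0\le-\d^\top\L\d=\sum_{j=0}^n(d_{j+1}-d_j)^2\le2\sum_{j=0}^n(d_{j+1}^2+d_j^2)=4\|\d\|^2 .
\]
A Neumann boundary deletes an end term, and periodic boundaries make the sum cyclic. The same bounds hold in each case.

\subsection{Algorithm Details}\label{sec:details}

\paragraph{Descent step}
Let $\M=\D\X^\top$ and $\Theta=\Theta(\D,\X)$. For $s\ge0$, put
\[
\phi(s)=F(\sqrt s\,\D,\sqrt s\,\X)=\tfrac12\|\Y-s\M\|_F^2+s\lambda\Theta .
\]
Condition \eqref{eq:balance} for the rescaled pair says exactly that $s\phi'(s)=0$. It therefore holds with $s=1$ at a stationary point of $F$. It also holds when $s$ minimizes $\phi$ on $[0,\infty)$, and such a minimizer is
\[
s=\max\{0,\langle\Y,\M\rangle-\lambda\Theta\}/\|\M\|_F^2\qquad(s=0\text{ if }\M=0).
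\]
Step \ref{step:descent} can thus be carried out by any polynomial number of gradient updates that do not increase $F$, possibly none, followed by this rescaling.

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:polar}]
Let $S=\{\d:q(\d)=1\}$. Since $q(\alpha\d)=\alpha^2q(\d)$ and $q(\d)\ge\|\d\|^2$, the set $S$ meets every ray from the origin and lies in the unit ball.

\emph{The envelope.} For $\d\in S$, the number $\mu_\d=-\d^\top\L\d/\|\d\|^2$ lies in $[0,4]$ by \eqref{eq:L}, and $(\L+\mu_\d\I)\d$ is orthogonal to $\d$. By Pythagoras' theorem,
\[
\d^\top\A(t)\d=\d^\top\A(\mu_\d)\d+\gamma\|\d\|^2(t-\mu_\d)^2 .
\]
Minimizing over $t=k^2$ shows that the first term on the right is $q(\d)=1$. Testing the norm of $\Z^\top\A(t)^{-1/2}$ on the vectors $\A(t)^{1/2}\d$ now gives \eqref{eq:envelope}:
\[
f(t)=\sup_{\d\in S}\frac{\|\Z^\top\d\|}{\sqrt{\d^\top\A(t)\d}}
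=\sup_{\d\in S}\|\Z^\top\d\|\;g\big(\|\d\|(t-\mu_\d)\big).
\]

\emph{Its height.} The curve indexed by $\d$ peaks at $\mu_\d\in[0,4]$, with height $\|\Z^\top\d\|$. For $\d\in S$ and $\alpha\ge0$,
\[
(\alpha\d)^\top\Z\x\le\tfrac12(\alpha^2+\|\x\|^2)\|\Z^\top\d\|=\theta(\alpha\d,\x)\,\|\Z^\top\d\|,
\]
with equality for $\alpha=1$ and a suitable unit vector $\x$. Hence
\begin{equation}\label{eq:height}
\pol(\Z)=\sup_{\d\in S}\|\Z^\top\d\|=\sup_{t\in[0,4]}f(t),
\end{equation}
and the middle expression is at most $\|\Z\|_2$.

\emph{Its slope.} We have $|g'(s)|=\gamma|s|(1+\gamma s^2)^{-3/2}$ and $g''(s)=\gamma(2\gamma s^2-1)(1+\gamma s^2)^{-5/2}$. So $|g'|$ increases with $|s|$ until $|s|=(2\gamma)^{-1/2}$, where it equals $\frac2{3\sqrt3}\sqrt\gamma$, and decreases afterwards. Its maximum on $[-4,4]$ is its value at $\min\{4,(2\gamma)^{-1/2}\}$, which is $C_\gamma$. For $t\in[0,4]$, the argument $\|\d\|(t-\mu_\d)$ lies in $[-4,4]$ and is $1$-Lipschitz in $t$. Every curve in \eqref{eq:envelope} is therefore $C_\gamma\pol(\Z)$-Lipschitz on $[0,4]$, and so is their supremum. This proves \eqref{eq:lip}.

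In particular $f$ is continuous, so a maximizer $t^*$ exists. The triple $(\d^*,\x^*,k^*)$ is feasible in \eqref{eq:equiv}, with value $\bar\d^\top\A(t^*)^{-1/2}\Z\bar\x=f(t^*)=\pol(\Z)$. No feasible triple does better, because each has $\theta(\d,\x)\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:grid}]
For each $\d\in S$, some $t_j$ is within $2/r$ of $\mu_\d$. By \eqref{eq:envelope}, $\max_jf(t_j)\ge\|\Z^\top\d\|\,g(2/r)$. Both inequalities now follow from \eqref{eq:height}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Whenever a column is appended, $\d^\top\A(t)\d=\|\x\|=1$, so $\theta(\d,\x)\le1$ and $0<\|\d\|\le1$. Also $\d^\top\R\x=\lambda v$ with $v>1+\epsilon$. The change in $F$ is thus at most
\[
-\tau^2\lambda v+\tfrac12\tau^4\|\d\|^2+\lambda\tau^2=-\frac{\lambda^2(v-1)^2}{2\|\d\|^2}<-\frac{\lambda^2\epsilon^2}2 .
\]
Since $F\ge0$ and no step increases it, at most $2F_0/(\lambda\epsilon)^2$ columns are appended.

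Let $p=(1+\epsilon)^2$. On termination, Corollary \ref{cor:grid} gives $\pol(\R/\lambda)\le(1+\epsilon)\sqrt{1+2\epsilon}\le p$. Write $\M,\Theta,F$ for the product, regularizer and objective of the output. Write $\M',\Theta',F'$ for those of any other factorization, with any number of columns. By \eqref{eq:polar} and homogeneity, $\d^\top\R\x\le\lambda p\,\theta(\d,\x)$ for all $\d$ and $\x$. Summing over columns gives $\langle\R,\M'\rangle\le\lambda p\,\Theta'$. Together with \eqref{eq:balance}, this yields
\begin{align*}
F'=\tfrac12\|\R+\M-\M'\|_F^2+\lambda\Theta'
&\ge\tfrac12\|\R\|_F^2+\langle\R,\M\rangle-\langle\R,\M'\rangle+\lambda\Theta'\\
&\ge F-(p-1)\lambda\Theta'\ \ge\ F-(p-1)F' .
\end{align*}
Hence $F\le pF'$, and so $F\le pF^*$.

Starting at zero gives $F_0=\frac12\|\Y\|_F^2$, so there are at most $1+\|\Y\|_F^2/(\lambda\epsilon)^2$ passes. Each pass uses $\mathcal{O}(r)$ singular value decompositions and polynomially many further arithmetic operations.
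\end{proof}

\end{document}
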